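\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Recovering an inner spike and slab model from its random partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inner spike and slab model is a homogeneous normalized random measure with independent increments (hNRMI) whose base measure has an atom and a diffuse part. Canale, Lijoi, Nipoti and Pr\"unster computed the exchangeable partition probability function (EPPF) of such a model from its parameters. We prove the exact converse of their theorem, allowing for countably many spikes and for any infinite L\'evy measure. We show that: i) the EPPF always determines the L\'evy measure of the slab up to scale, through an inversion formula that does not involve the spikes; ii) it also determines the number and the weights of the spikes, except in one explicit three-parameter family; iii) in that family exactly two models share each EPPF, neither has more than one spike, and any two spike weights can occur. In particular, a model with spikes clusters its observations like an hNRMI with diffuse base measure if and only if it is a normalized positive Linnik process with a single spike of a prescribed weight.
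\end{abstract}

\section{Introduction}

A discrete nonparametric prior is often chosen for the way it groups observations. This aspect of the prior is described by its exchangeable partition probability function (EPPF), which records the ties in a sample and disregards the sampled values. It is therefore natural to ask which features of a prior can be read from its EPPF, and when two different specifications lead to the same clustering.

We answer this question for inner spike and slab models. These are discrete random probability measures with base measure
\begin{equation}\label{eq:one}
P_0=\zeta\delta_{x_0}+(1-\zeta)P^*,
\end{equation}
where $P^*$ is diffuse and the spike $x_0$ represents a baseline behaviour. \citet{Can17} studied them for the Pitman--Yor process. The main theorem of \citet[Theorem~1]{Can21} gives the EPPF for every homogeneous normalized random measure with independent increments (hNRMI; \citealp{Reg03}) with base measure \eqref{eq:one}. Normalized random measures with fixed atoms were considered earlier by \citet{San06}, and \citet{Bas20} express the EPPF of a species sampling model with general base measure through the EPPF of a latent partition. All these results go from the parameters to the law of the sample.

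In the opposite direction, the closest result we know concerns diffuse base measures. Within that class the partition determines the L\'evy density up to scale; see \citet[Lemma~7.5]{PY92} and \citet[Section~4.1]{Pit03}. \citet[Section~4]{Cat25} study identifiability from the law of the whole normalized measure, in which case the spikes are visible in the mean $P_0$. A partition carries less information, because it does not say which cluster, if any, sits at a spike. This loss can be real. By the stick-breaking identity \citep{Set94}, a Dirichlet process whose parameter measure has one atom, of mass one, has the same EPPF as the Dirichlet process obtained by deleting that atom.

We strengthen the theorem of \citet{Can21} to a complete characterization, valid for any finite or countable number of spikes. The EPPF determines the weights of all the spikes and, up to scale, the Laplace exponent $\psi$ of the slab, with one exception. If
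\begin{equation}\label{eq:ode}
u\psi'(u)=\alpha\,\frac{\e^{-a\psi(u)}-\e^{-b\psi(u)}}{b-a},\qquad 0\le a<b,\quad 0<\alpha\le1,
\end{equation}
then a single spike with odds $\zeta/(1-\zeta)=a$ cannot be told from a single spike with odds $b$. Every such triple $(a,b,\alpha)$ corresponds to an hNRMI. The Dirichlet coincidence is the case $a=0$, $\alpha=1$. To our knowledge both the classification and the coincidences with $a>0$ are new. Our only restriction on the base measure is that the slab has positive weight.

Section~\ref{sec:model} fixes the notation and extends the EPPF formula to countably many spikes. The inversion formula and the classification are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:cases}. All proofs are collected in Section~\ref{sec:proofs}.

\section{Homogeneous normalized random measures with spikes and a slab}\label{sec:model}

Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min(1,s)\rho(\dd s)<\infty$. It need not have a density. Let $c>0$ and let
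\[
P_0=\sum_{l\in L}\zeta_l\delta_{x_l}+(1-\zeta)P^*,\qquad \zeta_l>0,\qquad \zeta=\sum_{l\in L}\zeta_l<1,
\]
be a probability measure on a Polish space $\mathbb X$. The points $x_l$ are distinct, $P^*$ is diffuse, and $L$ may be empty, finite or countably infinite. If $\tilde\mu$ is the completely random measure with intensity $\rho(\dd s)\,cP_0(\dd x)$, then $\tilde P=\tilde\mu/\tilde\mu(\mathbb X)$ is an hNRMI.

Since $c$ and $\rho$ enter only through their product, we lose nothing by imposing $c(1-\zeta)=1$. Then $\rho$ is the L\'evy measure of the slab, and
\[
a_l:=c\zeta_l=\frac{\zeta_l}{1-\zeta},\qquad c=1+\sum_{l\in L}a_l .
\]
We call $a_l$ the \emph{odds} of the $l$-th spike and regard $\ba=\{a_l\}_{l\in L}$ as a multiset. By convention $\{0\}$ denotes the empty multiset. Put $\psi(u)=\int(1-\e^{-us})\rho(\dd s)$ and, for $m\ge1$,
\[
\tau_m(u)=(-1)^{m-1}\psi^{(m)}(u),\qquad
\omega_m(u;a)=\e^{a\psi(u)}\Big(-\frac{\dd}{\dd u}\Big)^m\e^{-a\psi(u)} .
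\]
Let $X_1,X_2,\ldots$ be conditionally i.i.d.\ from $\tilde P$. The EPPF $\Pi(n_1,\ldots,n_k)$ is the probability that the ties among $X_1,\ldots,X_n$, with $n=n_1+\cdots+n_k$, form a given partition with block sizes $n_1,\ldots,n_k$.

\begin{proposition}\label{prop:eppf}
The EPPF of $\tilde P$ is
\begin{equation}\label{eq:eppf}
\Pi(n_1,\ldots,n_k)=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}\e^{-c\psi(u)}
\sum_{B\subseteq\{1,\ldots,k\}}\ \prod_{j\notin B}\tau_{n_j}(u)
\sum_{\iota}\prod_{j\in B}\omega_{n_j}(u;a_{\iota(j)})\,\dd u,
\end{equation}
where $\iota$ ranges over the injective maps from $B$ to $L$.
\end{proposition}

For one spike this is Theorem~1 of \citet{Can21}. The extension is routine, and it is an integral form of Proposition~3 of \citet{Bas20} for hNRMIs. Our concern is to invert it.

The EPPF depends only on the pair $(\psi,\ba)$, which we call a \emph{model}. It does not change when all the jumps of $\tilde\mu$ are multiplied by a constant. We therefore call $(\psi,\ba)$ and $(\bar\psi,\bar\ba)$ \emph{equivalent} if $\bar\ba=\ba$ and $\bar\psi(u)=\psi(ru)$ for some $r>0$.

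The function $\psi$ is an increasing, strictly concave, real-analytic bijection of $(0,\infty)$. Hence
\begin{equation}\label{eq:phi}
\varphi(\psi(u))=u\psi'(u)
\end{equation}
defines a real-analytic function on $(0,\infty)$ with $0<\varphi(t)<t$. If $t=\psi(u)$, then $\dd u/u=\dd t/\varphi(t)$. Thus knowing $\varphi$ is the same as knowing $\psi$ up to scale.

\section{Main results}\label{sec:main}

We first recover $\varphi$. Let $\mathcal F$ be the space of eventually constant complex sequences $f=(f_m)_{m\ge1}$, with the supremum norm. Write $\one=(1,1,\ldots)$ and $\mathbf e=(1,0,0,\ldots)$, and let $\Omega=\{f\in\mathcal F:\sup_m\operatorname{Re}f_m<0\}$. For $\|\one+f\|<1$ define
\begin{equation}\label{eq:H}
H(f)=1+\sum_{k\ge1}\frac1{k!}\sum_{n_1,\ldots,n_k\ge1}
\frac{(n_1+\cdots+n_k)!}{n_1!\cdots n_k!}\,\Pi(n_1,\ldots,n_k,1)\prod_{j=1}^k(1+f_{n_j}).
\end{equation}
Lemma~\ref{lem:H} below shows that the series converges and that $H$ has a unique extension to $\Omega$ which is holomorphic on finite-dimensional subspaces. For $N>0$, the coefficients of the expansion
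\[
H\big(N(w-1)\one+N(z-1)\mathbf e\big)=\sum_{j,i\ge0}H_N(j,i)\,w^jz^i,\qquad |w|,|z|<1,
\]
therefore depend on the EPPF alone.

\begin{theorem}\label{thm:inv}
For every model, every $t_0>0$ and every $y>0$,
\[
\lim_{\substack{N\to\infty\\ Nt_0\in\mathbb N}}N\sum_{0\le i\le Ny}H_N(Nt_0,i)=
\begin{cases}1&\text{if }y>\varphi(t_0),\\ 0&\text{if }y<\varphi(t_0).\end{cases}
\]
In particular, the EPPF determines $\psi$ up to scale, without any knowledge of the spikes.
\end{theorem}

For $L=\emptyset$ the last assertion gives back the result of \citet{PY92}. We next introduce the Laplace exponents for which the spikes may fail to be determined. For $0\le a<b$ and $0<\alpha\le1$ put
\[
\varphi_{a,b,\alpha}(t)=\alpha\,\frac{\e^{-at}-\e^{-bt}}{b-a}.
\]

\begin{proposition}\label{prop:exist}
For every $0\le a<b$ and $0<\alpha\le1$ there is a driftless subordinator $(S_r)_{r\ge0}$ with infinite L\'evy measure whose Laplace exponent $\psi_{a,b,\alpha}$ solves \eqref{eq:ode} and satisfies $\psi_{a,b,\alpha}(u)\sim u^\alpha$ as $u\downarrow0$. Its L\'evy measure has density
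\[
\frac{\alpha}{(b-a)s}\Pr(S_a\le s<S_b),\qquad s>0.
\]
\end{proposition}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Two models have the same EPPF if and only if one of the following holds:
\begin{itemize}
\item[(i)] they are equivalent;
\item[(ii)] for some $0\le a<b$ and $0<\alpha\le1$, one is equivalent to $(\psi_{a,b,\alpha},\{a\})$ and the other to $(\psi_{a,b,\alpha},\{b\})$.
\end{itemize}
\end{theorem}

By Kingman's correspondence \citep[see][Section~2]{Pit03}, the theorem also describes when the ranked weights of two models have the same law. Call a model \emph{identifiable} if every model with the same EPPF is equivalent to it.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] Every model with at least two spikes is identifiable. So is every model for which $u\psi'(u)$ is unbounded.
\item[(ii)] No EPPF is shared by three pairwise inequivalent models.
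\item[(iii)] For any $0\le\zeta<\bar\zeta<1$ there are two hNRMIs with base measures of the form \eqref{eq:one}, with spike weights $\zeta$ and $\bar\zeta$, that have the same EPPF. Up to equivalence, these pairs are indexed by $\alpha\in(0,1]$.
\item[(iv)] A model with $\zeta>0$ has the EPPF of some hNRMI with diffuse base measure if and only if it has exactly one spike and, up to scale, $\psi(u)=\frac{1-\zeta}{\zeta}\log(1+u^\alpha)$ for some $\alpha\in(0,1]$.
\end{itemize}
\end{corollary}

The assumption $\zeta<1$ cannot simply be dropped. If $P_0$ is uniform on two points, the Dirichlet process with total mass one and the normalized $1/2$-stable process both give each point an arcsine distributed weight. Their EPPFs agree although their L\'evy measures are not rescalings of each other. We do not classify purely atomic base measures.

\section{Notable special cases}\label{sec:cases}

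\subsection{$\sigma$-stable and normalized inverse Gaussian processes}

Let $\psi(u)$ be proportional to $(\tau+u)^\sigma-\tau^\sigma$, with $0<\sigma<1$ and $\tau\ge0$. This covers the $\sigma$-stable hNRMI ($\tau=0$) and the normalized inverse Gaussian process ($\sigma=1/2$), the two examples of \citet{Can21}. Here $u\psi'(u)\to\infty$. By Corollary~\ref{cor}(i) these models are identifiable whatever their spikes, and the competing model may have any L\'evy measure and any number of spikes.

\subsection{Dirichlet and normalized Linnik processes}

For $a=0$ we have $\psi_{0,b,\alpha}(u)=b^{-1}\log(1+bu^\alpha)$. This is the exponent of a positive Linnik subordinator, and of a gamma subordinator when $\alpha=1$. Hence a Dirichlet process with at least one spike is identifiable unless its parameter measure has exactly one atom and that atom has mass one. The coincidence for $\alpha<1$ can be explained by the one for $\alpha=1$, since a normalized Linnik process is a normalized stable process coagulated by a Dirichlet process \citep[Section~5.1]{Ho06}. Corollary~\ref{cor}(iv) says that no other spike can be removed without changing the partition.

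\subsection{A Lambert process}

Let $W$ be the Lambert function, defined by $W(u)\e^{W(u)}=u$; see \citet{Kal12} for its Bernstein properties. From $uW'(u)=W(u)/(1+W(u))$ we obtain
\[
\psi_{a,2a,\alpha}(u)=a^{-1}\log\big(1+W(au^\alpha)\big).
\]
Take $a=\alpha=1$. With slab exponent $\log(1+W(u))$, a spike of weight $1/2$ and a spike of weight $2/3$ give the same partition law at every sample size.

This can be checked directly on the event that $X_1,\ldots,X_n$ are all distinct. For this exponent and one spike with odds $r$, formula \eqref{eq:single} below gives the probability $(1+nr)\Gamma(n+r)/\Gamma(2n+r)$. It equals $(n+1)!/(2n)!$ both for $r=1$ and for $r=2$.

\section{Proofs}\label{sec:proofs}

The proof of Proposition~\ref{prop:eppf} is the usual gamma-integral argument \citep{Pit03,Jam09}. The use of Poisson kernels in the proofs of the two theorems is modelled on the classical real inversion formulas for Laplace transforms \citep[Sections~VII.6 and XIII.4]{Fel71}. Our treatment of infinitely many spikes is suggested by the principle, familiar from hyperfunction theory, that a differential operator whose symbol has exponential type zero acts locally. The estimates we need are proved directly.

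\subsection{Proof of Proposition~\ref{prop:eppf}}

The masses $(M_i)$ of the atoms of $\tilde\mu$ consist of the points of a Poisson process with intensity $\rho$ and of the variables $\tilde\mu(\{x_l\})$. The latter have Laplace transforms $\e^{-a_l\psi}$ and are independent of each other and of the Poisson process. With $T=\sum_iM_i$,
\[
\Pi(n_1,\ldots,n_k)=\E\sum_{i_1,\ldots,i_k\text{ distinct}}T^{-n}\prod_{j}M_{i_j}^{n_j},
\qquad T^{-n}=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}\e^{-uT}\dd u .
\]
Split the sum according to the set $B$ of blocks assigned to spikes and to their assignment $\iota$. By the multivariate Mecke formula, the Poisson part contributes $\e^{-\psi(u)}\prod_{j\notin B}\tau_{n_j}(u)$. The $l$-th spike contributes $\e^{-a_l\psi(u)}\omega_{n_j}(u;a_l)$ if $l=\iota(j)$, and $\e^{-a_l\psi(u)}$ if it is not used. Multiplying these factors gives \eqref{eq:eppf}. \qed

\subsection{Proof of Theorem~\ref{thm:inv}}

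We use $t=\psi(u)$ as a variable and define, for $m\ge1$ and $a\ge0$, the nonnegative numbers
\[
\gamma_m(t)=\frac{u^m\tau_m(u)}{m!},\qquad \pi_m(a,t)=\e^{-at}\,\frac{u^m\omega_m(u;a)}{m!}.
\]
Note that $\gamma_1=\varphi$. For $|z|<1$, Taylor's formula gives
\begin{equation}\label{eq:gf}
\sum_{m\ge1}\gamma_m(t)z^m=t-\psi(u(1-z)),\qquad
\sum_{m\ge1}\pi_m(a,t)z^m=\e^{-a\psi(u(1-z))}-\e^{-at}.
\end{equation}
Write $\gamma(t)\cdot f=\sum_m\gamma_m(t)f_m$, and similarly for $\pi$. Letting $z\uparrow1$ shows that $\gamma(t)\cdot\one=t$ and $\pi(a,t)\cdot\one=1-\e^{-at}\le at$. Put $Q(y)=\prod_l(1+a_ly)$ and
\begin{equation}\label{eq:A}
A_t(f)=\prod_l\big(1+\pi(a_l,t)\cdot f\big)+\sum_ja_j\e^{-a_jt}\prod_{l\ne j}\big(1+\pi(a_l,t)\cdot f\big).
\end{equation}
This function of $f$ is entire on finite-dimensional subspaces, and $|A_t(f)|\le c\,Q(t\|f\|)$. Since $\sum_la_l<\infty$, dominated convergence gives $\log Q(y)=o(y)$ as $y\to\infty$. Hence for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
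\begin{equation}\label{eq:Abound}
|A_t(f)|\le C_\varepsilon\e^{\varepsilon Nt}\qquad\text{for all }t,N>0\text{ and }\|f\|\le6N .
\end{equation}

\begin{lemma}\label{lem:H}
The series \eqref{eq:H} converges absolutely for $\|\one+f\|<1$. Its unique holomorphic extension to $\Omega$ is
\begin{equation}\label{eq:Hint}
H(f)=\int_0^\infty\e^{\gamma(t)\cdot f}A_t(f)\,\dd t .
\end{equation}
Moreover, $H(-s\one)=1/s$ for $\operatorname{Re}s>0$.
\end{lemma}

\begin{proof}
The coefficients in the $k$-th term of \eqref{eq:H} add up to the probability that a $(k+1)$-th distinct value ever appears. This probability is one, because $\tilde P$ has infinitely many atoms. So the series converges absolutely, and $H(-s\one)=\sum_{k\ge0}(1-s)^k=1/s$ for $|1-s|<1$.

Now insert \eqref{eq:eppf} in \eqref{eq:H}. The last block is a singleton. It belongs either to the slab or to a spike outside the set $\Lambda$ of spikes used by the other blocks. Since $\omega_1(u;a)=a\tau_1(u)$, it contributes the factor $\tau_1(u)(1+\sum_{j\notin\Lambda}a_j)$. Sum over the other blocks and use $\tau_1(u)\dd u=\dd t$ to get
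\[
H(f)=\int_0^\infty\e^{-ct}\e^{\gamma(t)\cdot(\one+f)}\sum_{\Lambda\subseteq L\text{ finite}}
\Big(1+\sum_{j\notin\Lambda}a_j\Big)\prod_{l\in\Lambda}\e^{a_lt}\,\pi(a_l,t)\cdot(\one+f)\,\dd t .
\]
The same computation with $|1+f_m|$ in place of $1+f_m$ justifies the interchanges. Since $\e^{-ct}=\e^{-t}\prod_l\e^{-a_lt}$ and $\e^{-at}+\pi(a,t)\cdot(\one+f)=1+\pi(a,t)\cdot f$, this is \eqref{eq:Hint}.

We have $\operatorname{Re}\gamma(t)\cdot f\le t\sup_m\operatorname{Re}f_m$. By \eqref{eq:Abound}, the integral therefore converges absolutely and locally uniformly on $\Omega$, and is holomorphic there. Uniqueness and the last assertion follow from the identity theorem, because $\Omega$ is convex and contains a neighbourhood of $-\one$.
\end{proof}

The next lemma is a Chernoff bound for coefficients that need not be positive.

\begin{lemma}\label{lem:tail}
Given $y,\eta>0$, there are $C,\beta>0$ with the following property. Let $N,t,M>0$, and let $F(w)=\sum_jF_jw^j$ be entire with $|F(w)|\le M\e^{Nt(|w|-1)}$ for $|w|\le2$. Then $|F_j|\le M$ for all $j$, and
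\[
\sum_{j\ge Ny}|F_j|\le CM\e^{-\beta N(1+t)}\ \text{ if }t\le y-\eta,\qquad
\sum_{j\le Ny}|F_j|\le CM\e^{-\beta N(1+t)}\ \text{ if }t\ge y+\eta .
\]
\end{lemma}

\begin{proof}
Cauchy's inequality gives $|F_j|\le M\e^{Nt(r-1)}r^{-j}$ for $0<r\le2$. The choice $r=1$ proves the first claim. The choices $r=\e^{\delta}$ and $r=\e^{-\delta}$ bound the two sums by $M/(1-\e^{-\delta})$ times
\[
\exp\{N[t(\e^\delta-1)-\delta y]\}\qquad\text{and}\qquad\exp\{N[\delta y-t(1-\e^{-\delta})]\},
\]
respectively. Fix $\delta\in(0,\log2)$ with $(y-\eta)(\e^\delta-1)<\delta y<(y+\eta)(1-\e^{-\delta})$. On its range of $t$, each square bracket is then at most $-\beta(1+t)$ for some $\beta>0$.
\end{proof}

We now prove the theorem. Let $n=Nt_0$ and
\[
G_t(w,z)=\e^{Nt(w-1)+N\varphi(t)(z-1)}A_t\big(N(w-1)\one+N(z-1)\mathbf e\big).
\]
This function is entire in $(w,z)$. By \eqref{eq:Abound}, for $|w|,|z|\le2$,
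\[
|G_t(w,z)|\le C_\varepsilon\e^{\varepsilon Nt}\,\e^{Nt(|w|-1)+N\varphi(t)(|z|-1)} .
\]
Write $[w^j]$ for the coefficient of $w^j$, and put
\[
U(t)=[w^n]G_t(w,1),\qquad U_y(t)=\sum_{i\le Ny}[w^nz^i]G_t(w,z).
\]
Lemma~\ref{lem:H}, Cauchy's formula on circles of radius $1/2$ and Fubini's theorem give
\[
\int_0^\infty U(t)\,\dd t=[w^n]\frac1{N(1-w)}=\frac1N,\qquad
\int_0^\infty U_y(t)\,\dd t=\sum_{i\le Ny}H_N(n,i).
\]
Let $\chi=1$ if $y>\varphi(t_0)$ and $\chi=0$ if $y<\varphi(t_0)$. Choose $\eta\in(0,t_0)$ such that $|\varphi(t)-y|\ge\eta$ whenever $|t-t_0|\le\eta$.

For $|t-t_0|\le\eta$, apply Lemma~\ref{lem:tail} to $z\mapsto[w^n]G_t(w,z)$, with $\varphi(t)$ in place of $t$. For $|t-t_0|>\eta$, apply it to $w\mapsto G_t(w,1)$ and to each $w\mapsto[z^i]G_t(w,z)$, with $t_0$ in place of $y$. The growth hypothesis follows from Cauchy's inequality on the unit circle in the other variable. We obtain $C,\beta>0$, independent of $\varepsilon$, $N$ and $t$, such that
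\[
|U_y(t)-\chi U(t)|\le CC_\varepsilon(Ny+2)\,\e^{\varepsilon Nt-\beta N(1+t)}\qquad\text{for all }t>0 .
\]
Take $\varepsilon=\beta/2$, integrate over $t$ and multiply by $N$. The result tends to zero, which proves the formula. Thus the EPPF determines $\varphi$, and hence $\psi$ up to scale. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}

We use the following standard facts \citep[Chapters~1 and 3]{SSV12}. Bernstein functions are closed under composition and finite pointwise limits, and completely monotone functions are closed under products. If $g$ is Bernstein and $r\ge0$, then $\e^{-rg(u)}$ and $g(u)/u$ are completely monotone.

Let $F(t)=\varphi_{a,b,1}(t)=(b-a)^{-1}\int_a^bt\e^{-rt}\dd r$. For $t\ge0$ we have $|F'(t)|\le1$ and $0\le t-F(t)\le bt^2$. Define
\[
\psi_0(u)=u,\qquad\psi_{n+1}(u)=\int_0^uF(\psi_n(v))\,\frac{\dd v}v .
\]
Suppose that $\psi_n$ is Bernstein and $\psi_n(u)\le u$. Then
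\[
\frac{F(\psi_n(v))}v=\e^{-a\psi_n(v)}\,\frac{1-\e^{-(b-a)\psi_n(v)}}{(b-a)v}
\]
is completely monotone and at most one. So $\psi_{n+1}$ has the same two properties. By induction, $|\psi_{n+1}(u)-\psi_n(u)|\le2^{-n-1}bu^2$. Hence $\psi_n$ converges to a Bernstein function $\psi_\infty$ with $|\psi_\infty(u)-u|\le bu^2$. Dominated convergence in the recursion gives $u\psi_\infty'(u)=F(\psi_\infty(u))$.

The Bernstein function $\psi(u)=\psi_\infty(u^\alpha)$ solves \eqref{eq:ode} and is asymptotic to $u^\alpha$ at zero. It has no drift, because $u\psi'(u)$ is bounded. It is unbounded, since otherwise $u\psi'(u)$ would have a positive limit at infinity, which is incompatible with boundedness. Its L\'evy measure $\rho$ is therefore infinite. Finally, after division by $u$, equation \eqref{eq:ode} reads
\[
\int_0^\infty\e^{-us}s\,\rho(\dd s)=\frac\alpha{b-a}\int_0^\infty\e^{-us}\{\Pr(S_a\le s)-\Pr(S_b\le s)\}\,\dd s,
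\]
which gives the density. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $f\in\mathcal F$, the function $t\mapsto\gamma(t)\cdot f$ is a finite linear combination of $t,\gamma_1(t),\gamma_2(t),\ldots$, so it is real-analytic. We write $\gamma'(t)\cdot f$ and $\gamma''(t)\cdot f$ for its derivatives. For $0<z<1$ put $y=\psi(u(1-z))$, which ranges over $(0,t)$. Since $\partial y/\partial t=\varphi(y)/\varphi(t)$, equation \eqref{eq:gf} gives
\begin{equation}\label{eq:dict}
\begin{aligned}
\gamma(t)\cdot\one-\sum_m\gamma_m(t)z^m&=y,\\
\pi(a,t)\cdot\one-\sum_m\pi_m(a,t)z^m&=1-\e^{-ay},\\
\gamma'(t)\cdot\one-\sum_m\gamma_m'(t)z^m&=\varphi(y)/\varphi(t).
\end{aligned}
\end{equation}
Consequently, at a fixed $t$, any linear relation among the functionals $\gamma(t)$, $\pi(a,t)$ and $\gamma'(t)$ on $\mathcal F$ also holds among the corresponding functions $y$, $1-\e^{-ay}$ and $\varphi(y)/\varphi(t)$. By analyticity it then holds for all $y>0$.

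\paragraph{Step 1: sufficiency.}
Case (i) is clear. In case (ii), $\varphi(t)=\kappa(\e^{-at}-\e^{-bt})$ with $\kappa=\alpha/(b-a)$. Comparing coefficients in \eqref{eq:dict} gives
\[
\pi_m(b,t)-\pi_m(a,t)=\varphi(t)\gamma_m'(t)/\kappa .
\]
For the model $(\psi,\{r\})$, with $r\ge0$, formula \eqref{eq:eppf} reads
\[
\frac{\Gamma(n)\,\Pi(n_1,\ldots,n_k)}{n_1!\cdots n_k!}=\int_0^\infty\e^{-t}\Big\{\e^{-rt}\prod_j\gamma_{n_j}(t)+\sum_j\pi_{n_j}(r,t)\prod_{i\ne j}\gamma_{n_i}(t)\Big\}\frac{\dd t}{\varphi(t)} .
\]
The value at $r=b$ minus the value at $r=a$ is therefore
\[
\frac1\kappa\int_0^\infty\frac{\dd}{\dd t}\Big\{\e^{-t}\prod_j\gamma_{n_j}(t)\Big\}\dd t .
\]
This is zero, since $0\le\gamma_m(t)\le t$.

\medskip
For the converse, consider two models with the same EPPF. By Theorem~\ref{thm:inv} we may assume that they are $(\psi,\ba)$ and $(\psi,\bar\ba)$. A bar marks quantities attached to the second model. We suppose that $\ba\ne\bar\ba$ and prove that (ii) holds.

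\paragraph{Step 2: a reduction.}
It is enough to prove the following statement, possibly after exchanging the two models.
\begin{itemize}
\item[($*$)] For some $0\le a<b$, $\alpha\in(0,1]$ and $d\ge1$, we have $\varphi=\varphi_{a,b,\alpha}$, and $\bar\ba$ is obtained from $\ba$ by replacing $d$ copies of $a$ with $d$ copies of $b$. For $a=0$ this means adding $d$ copies of $b$.
\end{itemize}
To see this, let $\Phi(y)=\e^yQ(y)=\sum_n\Phi_ny^n$. For $n$ singletons, formula \eqref{eq:eppf} becomes
\begin{equation}\label{eq:single}
\Pi(1,\ldots,1)=n\Phi_n\int_0^\infty\e^{-ct}\varphi(t)^{n-1}\dd t .
\end{equation}
For $\varphi=\varphi_{a,b,\alpha}$ this gives
\[
\Pi(1,1)=\alpha\,\frac{c^2-\sum_la_l^2}{(c+a)(c+b)} .
\]
Single out one entry $r\in\{a,b\}$. Let $c_0=c-r$, and let $v$ be the sum of the squares of the other entries. Since $(c+a)(c+b)=(c_0+2r)(c_0+a+b)$,
\[
\Pi(1,1)=\frac\alpha{c_0+a+b}\Big(c_0-\frac v{c_0+2r}\Big).
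\]
Changing $r$ from $a$ to $b$ does not decrease $\Pi(1,1)$, and increases it strictly if $v>0$. Perform the $d$ replacements in ($*$) one at a time. As the two EPPFs agree, $v=0$ at every replacement. Hence $d=1$ and there are no other spikes, which is (ii).

\paragraph{Step 3: stable and Linnik exponents.}
The right-hand side of \eqref{eq:eppf} also makes sense for $\psi(u)=u$. Denote it by $\Pi^\psi$, and put $\psi_\alpha(u)=\psi(u^\alpha)$ for $0<\alpha\le1$. For smooth $F$, induction on $m$ gives
\[
\Big(-\frac{\dd}{\dd u}\Big)^mF(u^\alpha)=\sum_{i=1}^mC_{m,i}\,u^{\alpha i-m}(-1)^iF^{(i)}(u^\alpha),
\]
where the constants $C_{m,i}$ depend only on $\alpha$, and $C_{m,m}=\alpha^m$. Apply this to $F=-\psi$ and $F=\e^{-a_l\psi}$, and change variable to $u^\alpha$ in \eqref{eq:eppf}. We get
\[
\Pi^{\psi_\alpha}(n_1,\ldots,n_k)=\sum_{1\le i_j\le n_j}\frac{\Gamma(i_1+\cdots+i_k)}{\alpha\,\Gamma(n)}\Big(\prod_jC_{n_j,i_j}\Big)\Pi^\psi(i_1,\ldots,i_k).
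\]
This system is triangular, has nonzero diagonal, and its coefficients do not involve $\ba$. So if $\ba$ and $\bar\ba$ give the same $\Pi^{\psi_\alpha}$, they give the same $\Pi^\psi$.

\emph{Suppose that $\varphi(t)=\sigma t$.} Up to scale the exponent is $u^\sigma$, and we may replace it by $u$. For this exponent, $\Pi(n)=\sum_l(a_l/c)^n=\sum_l\zeta_l^n$ for $n\ge2$. These power sums determine the multiset $\{\zeta_l\}$, and hence $\ba$. This contradicts $\ba\ne\bar\ba$.

\emph{Suppose that $\varphi(t)=\kappa(1-\e^{-bt})$ with $b>0$.} Since $0<\varphi(t)<t$, we have $\varphi=\varphi_{0,b,\alpha}$ with $\alpha=\kappa b\in(0,1]$. By the triangular system we may take $\psi(u)=\theta\log(1+u)$, where $\theta=1/b$. Put $\theta_l=\theta a_l$ and $\Theta=\theta c$, and write $(x)_n=\Gamma(x+n)/\Gamma(x)$. Then \eqref{eq:eppf} becomes
\begin{equation}\label{eq:dp}
(\Theta)_n\,\Pi(n_1,\ldots,n_k)=\sum_B\prod_{j\notin B}\theta\,(n_j-1)!\ \sum_\iota\prod_{j\in B}(\theta_{\iota(j)})_{n_j}.
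\end{equation}
Let $\mathrm B$ denote the beta function, and consider
\[
\nu=\theta\delta_0+\sum_l\frac{\delta_{\theta_l}}{\mathrm B(\theta_l,\Theta-\theta_l)},\qquad \mathcal L(y)=\int\e^{ry}\nu(\dd r).
\]
The measure $\nu$ is finite, since its weights are $O(\theta_l)$, and it has compact support. So $\mathcal L$ is entire. The case $k=1$ of \eqref{eq:dp} says that
\[
\Pi(n)=\int_0^1p^{n-1}(1-p)^{\Theta-1}\mathcal L\Big(\log\frac p{1-p}\Big)\dd p,\qquad n\ge1 .
\]
Order the models so that $d=\bar\Theta-\Theta\ge0$. Uniqueness in the Hausdorff moment problem gives $\bar{\mathcal L}(y)=(1+\e^y)^d\mathcal L(y)$ for real $y$. Hence
\[
\frac{\bar{\mathcal L}'}{\bar{\mathcal L}}-\frac{\mathcal L'}{\mathcal L}=\frac{d\,\e^y}{1+\e^y}
\]
as meromorphic functions. The residues on the left are integers and the residue at any pole on the right is $d$. So $d$ is an integer, and $\bar\nu=\nu*(\delta_0+\delta_1)^{*d}$.

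If $d=0$, then $\bar\Theta=\Theta$ and $\bar\nu=\nu$, which forces $\bar\ba=\ba$. So $d\ge1$. Then $\bar\nu$ has an atom at every $\theta_l+d$, but only finitely many atoms in $[1,\infty)$. Thus $\ba$ is finite. It follows that $\bar\nu$ has finite support, so $\bar\ba$ is finite too.

Let $\Pi_{i,j}$ be the value of the EPPF at $i$ blocks of size one and $j$ blocks of size two, with $\Pi_{0,0}=1$. By \eqref{eq:dp},
\[
\mathcal G(z_1,z_2):=\sum_{i,j\ge0}(\Theta)_{i+2j}\Pi_{i,j}\frac{z_1^iz_2^j}{i!\,j!}
=\e^{\theta(z_1+z_2)}\prod_l\big\{1+\theta_lz_1+\theta_l(\theta_l+1)z_2\big\}.
\]
Since $(\Theta+d)_n/(\Theta)_n=(\Theta+n)_d/(\Theta)_d$, equality of the EPPFs gives
\[
(\Theta)_d\,\bar{\mathcal G}=\prod_{r=0}^{d-1}\big(\Theta+r+z_1\partial_{z_1}+2z_2\partial_{z_2}\big)\,\mathcal G .
\]
Each of these operators maps $\e^{\theta(z_1+z_2)}$ times a polynomial to a function of the same form, and multiplies the top-degree part of the polynomial by $\theta(z_1+2z_2)$. Therefore
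\[
\prod_l\{z_1+(\bar\theta_l+1)z_2\}\quad\text{is proportional to}\quad(z_1+2z_2)^d\prod_l\{z_1+(\theta_l+1)z_2\}.
\]
By unique factorization, $\{\bar\theta_l\}$ consists of $\{\theta_l\}$ and $d$ copies of $1$. This is ($*$) with $a=0$.

\medskip
From now on, $\varphi$ has neither of the two forms treated in Step 3.

\paragraph{Step 4: an identity between products over the spikes.}
Let $D(t)=\varphi(t)-t\varphi'(t)$. It is not identically zero, since $\varphi$ is not of the form $\sigma t$. We claim that $D(t_0)D'(t_0)>0$ for some $t_0$. Otherwise $D^2$ is nonincreasing, so near the origin $D$ has constant sign and is bounded away from zero. Then $(\varphi(t)/t)'=-D(t)/t^2$ makes $\varphi(t)/t$ unbounded, which is false.

Fix such a $t_0$, and consider the real affine space
\[
V=\{g\in\mathcal F\text{ real}:\ \gamma(t_0)\cdot g=1,\ \gamma'(t_0)\cdot g=0\}.
\]
It contains $g_0=(\mathbf e-\varphi'(t_0)\one)/D(t_0)$, and
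\[
\gamma''(t_0)\cdot g_0=\frac{\varphi''(t_0)}{D(t_0)}=-\frac{D'(t_0)}{t_0D(t_0)}<0 .
\]
By \eqref{eq:gf}, $\sum_m\pi_m(a,t)z^m=\e^{-at}\{\exp(a\sum_m\gamma_m(t)z^m)-1\}$. So $\pi(a,t)-a\e^{-at}\gamma(t)$ is a nonnegative sequence with sum $1-\e^{-at}-at\e^{-at}\le a^2t^2/2$. It follows that
\begin{equation}\label{eq:small}
|\pi(a,t)\cdot g-a\,\gamma(t)\cdot g|\le2a^2t^2\|g\| .
\end{equation}
For $a>0$ and $g\in V$ define
\[
\ell_a(g)=\frac{\pi(a,t_0)\cdot g}a,\qquad R(g)=\prod_l\ell_{a_l}(g).
\]
Each $\ell_a$ is affine, and $|\ell_a(g)-1|\le2at_0^2\|g\|$. Hence the product converges, and its restriction to any line in $V$ extends to an entire function.

For $\lambda>0$ let
\[
J(\lambda)=\int_{-1}^1\Phi(\lambda(1-r^2))\,\dd r,
\]
and let $m_\lambda$ be the probability measure on $[-1,1]$ with density $\Phi(\lambda(1-r^2))/J(\lambda)$. For $0<r_0\le1$ we have $J(\lambda)\ge r_0\Phi(\lambda(1-r_0^2/4))$. Since $Q$ is nondecreasing and at least one on $[0,\infty)$, this gives
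\begin{equation}\label{eq:J}
J(\lambda)\ge r_0\,\e^{\lambda(1-r_0^2/4)},\qquad m_\lambda(|r|\ge r_0)\le\frac2{r_0}\,\e^{-3\lambda r_0^2/4}.
\end{equation}
Choose $\lambda_n\to\infty$ such that $J(\lambda_n)/\{J(\lambda_n)+\bar J(\lambda_n)\}$ converges, and call the limit $q\in[0,1]$.

\begin{lemma}\label{lem:prod}
For every $g\in V$ we have $qR(g)=(1-q)\bar R(g)$.
\end{lemma}

\begin{proof}
Both sides are analytic on every line through $g_0$, so we may assume that $\gamma''(t_0)\cdot g<0$. Put $h(t)=\gamma(t)\cdot g$. Then $|h(t)|\le t\|g\|$, $h(t_0)=1$, $h'(t_0)=0$ and $h''(t_0)<0$. Choose $\eta\in(0,t_0/3)$ such that $h\ge1/2$ and $h''<0$ for $|t-t_0|\le3\eta$. There is $\delta\in(0,1)$ such that $h\le1-\delta$ for $\eta\le|t-t_0|\le3\eta$. Let $I=[t_0-\eta,t_0+\eta]$.

\emph{Localization.} Let $C,\beta$ be constants of Lemma~\ref{lem:tail} that serve for this $\eta$ and for both $y=t_0\pm2\eta$. Fix $K\ge\max(3,4/\beta)\|g\|$. Then fix $\varepsilon\in(0,\beta/4]$ with $2\varepsilon Kt_0<\delta/2$. With $N=K\lambda$, define
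\[
F_t(w)=\e^{\lambda h(t)+Nt(w-1)}A_t\big(\lambda g+N(w-1)\one\big),\qquad
Z(t)=\sum_{|j-Nt_0|<2\eta N}[w^j]F_t(w).
\]
For $|w|\le1/2$ the sequence $\lambda g+N(w-1)\one$ lies in $\Omega$. By Lemma~\ref{lem:H} and Cauchy's formula,
\[
\int_0^\infty Z(t)\,\dd t=\sum_{|j-Nt_0|<2\eta N}[w^j]H\big(\lambda g+N(w-1)\one\big).
\]
This integral is therefore the same for the two models.

By \eqref{eq:Abound}, Lemma~\ref{lem:tail} applies to $F_t$ with $M=C_\varepsilon\e^{\lambda h(t)+\varepsilon Nt}$. It bounds $|Z(t)-F_t(1)|$ for $t\in I$, and $|Z(t)|$ for $|t-t_0|\ge3\eta$, by
\[
2CC_\varepsilon\,\e^{\lambda\|g\|t+\varepsilon Nt-\beta N(1+t)}\le2CC_\varepsilon\,\e^{-\beta N(1+t/2)} .
\]
For $\eta<|t-t_0|<3\eta$ it gives
\[
|Z(t)|\le(4\eta N+1)\,C_\varepsilon\,\e^{\lambda(1-\delta)+2\varepsilon Kt_0\lambda}=O(\e^{\lambda(1-\delta/2)}).
\]
The same estimates hold for the second model. Hence, as $\lambda\to\infty$,
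\begin{equation}\label{eq:local}
\int_I\e^{\lambda h(t)}A_t(\lambda g)\,\dd t=\int_I\e^{\lambda h(t)}\bar A_t(\lambda g)\,\dd t+O(\e^{\lambda(1-\delta/2)}).
\end{equation}

\emph{Asymptotics.} For $t\in I$ put
\[
\varrho_l=\frac{1+\lambda\,\pi(a_l,t)\cdot g}{1+\lambda a_lh(t)} .
\]
By \eqref{eq:small} and $h\ge1/2$, we have $|\varrho_l-1|\le4a_lt^2\|g\|$ for all $\lambda$. This bound is summable in $l$. By \eqref{eq:A} and dominated convergence,
\[
\frac{A_t(\lambda g)}{Q(\lambda h(t))}=\prod_l\varrho_l+\sum_j\frac{a_j\e^{-a_jt}}{1+\lambda a_jh(t)}\prod_{l\ne j}\varrho_l
\ \longrightarrow\ \prod_l\frac{\pi(a_l,t)\cdot g}{a_lh(t)}
\]
uniformly on $I$. The limit is continuous in $t$ and equals $R(g)$ at $t_0$.

The map $t\mapsto r=\operatorname{sign}(t-t_0)\sqrt{1-h(t)}$ is a diffeomorphism from $I$ onto a neighbourhood of $0$ in $[-1,1]$. At $r=0$ we have $\dd t/\dd r=(2/|h''(t_0)|)^{1/2}$. Moreover $\e^{\lambda h(t)}Q(\lambda h(t))=\Phi(\lambda(1-r^2))$, and $m_\lambda$ concentrates at $0$ by \eqref{eq:J}. Therefore
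\[
\int_I\e^{\lambda h(t)}A_t(\lambda g)\,\dd t=\big(2/|h''(t_0)|\big)^{1/2}J(\lambda)\{R(g)+o(1)\},
\]
and likewise for the second model. By \eqref{eq:J}, the error term in \eqref{eq:local} is $o(J(\lambda))$. Divide \eqref{eq:local} by $J(\lambda)+\bar J(\lambda)$ and let $\lambda=\lambda_n\to\infty$.
\end{proof}

\paragraph{Step 5: comparison of the factors.}
The linear span of $V$ is the kernel of $\gamma'(t_0)$ among real sequences. So a real linear functional that vanishes on $V$ is a multiple of $\gamma'(t_0)$. Also, the functions $y$ and $1-\e^{-ay}$, $a>0$, are linearly independent. Together with \eqref{eq:dict}, these facts have three consequences.

First, no $\ell_b$ vanishes identically on $V$. Otherwise $\varphi(y)=\kappa(1-\e^{-by})$, which has been excluded. Second, if $\ell_b$ is constant on $V$, then $\pi(b,t_0)$ is a combination of $\gamma(t_0)$ and $\gamma'(t_0)$, and so
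\begin{equation}\label{eq:caseA}
\varphi(y)=\kappa_0y+\kappa_1(1-\e^{-by}),\qquad\kappa_1\ne0 .
\end{equation}
Third, if $\ell_a$ and $\ell_b$ are proportional on $V$ and $0<a<b$, then
\begin{equation}\label{eq:caseB}
\varphi(y)=\kappa_1(1-\e^{-ay})+\kappa_2(1-\e^{-by}),\qquad\kappa_1\kappa_2\ne0 .
\end{equation}
By linear independence, at most one of \eqref{eq:caseA} and \eqref{eq:caseB} holds, and then for only one value $b$ or only one pair $(a,b)$.

On a bounded subset of $V$ only finitely many factors of $R\bar R$ can vanish, since $|\ell_a(g)-1|\le2at_0^2\|g\|$. A ball in an affine space is not covered by finitely many proper affine subspaces. Hence neither $R$ nor $\bar R$ is identically zero, and Lemma~\ref{lem:prod} gives $0<q<1$.

Now let $\ell_a$ be nonconstant on $V$. An affine function that vanishes on the hyperplane $\{\ell_a=0\}$ is a multiple of $\ell_a$. By the same covering argument, this hyperplane contains a point at which the only vanishing factors of $R\bar R$ are those proportional to $\ell_a$. Take a line through this point that is not contained in the hyperplane, and compare the orders of vanishing of $R$ and $\bar R$ on it. Lemma~\ref{lem:prod} shows that $R$ and $\bar R$ have the same number of factors proportional to $\ell_a$.

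Since $\ba\ne\bar\ba$, only two cases remain, up to exchanging the models.

\emph{Case 1: \eqref{eq:caseA} holds, and $\bar\ba$ is obtained from $\ba$ by adding $d\ge1$ copies of $b$.} Then $\bar\Phi(y)=(1+by)^d\Phi(y)$. By \eqref{eq:J},
\[
\frac{\bar J(\lambda)}{J(\lambda)}=\int\{1+b\lambda(1-r^2)\}^d\,m_\lambda(\dd r)\to\infty .
\]
This gives $q=0$, a contradiction.

\emph{Case 2: \eqref{eq:caseB} holds, and $\bar\ba$ is obtained from $\ba$ by replacing $d\ge1$ copies of $a$ with copies of $b$.} Write $\Phi(y)=(1+ay)^d\Phi^\circ(y)$ and $\bar\Phi(y)=(1+by)^d\Phi^\circ(y)$. The Taylor coefficients of $\Phi^\circ$ are positive, and the product rule gives $n\Phi_n^\circ\le c\,\Phi_{n-1}^\circ$. Hence $\Phi_n\sim a^d\Phi_{n-d}^\circ$ and $\bar\Phi_n\sim b^d\Phi_{n-d}^\circ$ as $n\to\infty$.

Let $\nu_n$ be the probability measure on $(0,\infty)$ with density proportional to $\e^{-ct}\varphi(t)^{n-1}$. Since $\bar c=c+d(b-a)$, equating \eqref{eq:single} for the two models yields
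\begin{equation}\label{eq:limit}
\int\e^{-d(b-a)t}\,\nu_n(\dd t)=\frac{\Phi_n}{\bar\Phi_n}\longrightarrow\Big(\frac ab\Big)^d>0 .
\end{equation}
The function $\varphi$ is positive, with $\varphi(0+)=0$. Its derivative $\kappa_1a\e^{-at}+\kappa_2b\e^{-bt}$ has at most one zero, and any zero is simple. If there is no zero in $(0,\infty)$, then $\varphi$ is strictly increasing. In that case $\nu_n$ escapes to infinity, contradicting \eqref{eq:limit}.

So $\varphi$ increases up to a point $t^*>0$ and decreases afterwards, and $\nu_n$ converges weakly to $\delta_{t^*}$. Now \eqref{eq:limit} gives $a\e^{-at^*}=b\e^{-bt^*}$, and $\varphi'(t^*)=0$ gives $\kappa_1+\kappa_2=0$. Thus $\varphi(t)=\kappa_2(\e^{-at}-\e^{-bt})$. The bounds $0<\varphi(t)<t$ show that $\alpha=\kappa_2(b-a)$ lies in $(0,1]$. This is ($*$), and Step 2 completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

The models in Theorem~\ref{thm:main}(ii) have at most one spike and a bounded function $\varphi$, which gives (i). The function $\varphi_{a,b,\alpha}$ determines $(a,b,\alpha)$, which gives (ii). For (iii), apply Proposition~\ref{prop:exist} and Theorem~\ref{thm:main} with $a=\zeta/(1-\zeta)$ and $b=\bar\zeta/(1-\bar\zeta)$. Part (iv) is the case $a=0$, $b=\zeta/(1-\zeta)$, in which $\psi_{0,b,\alpha}(u)=b^{-1}\log(1+bu^\alpha)$. \qed

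\end{document}
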